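# Superpolynomial Query Lower Bounds for Diffusion Scores and Reverse Diffusion SMC Weights on Well-Conditioned Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based samplers replace an unnormalized target by its noised versions, whose scores and marginal densities must then be estimated. We prove that this can be superpolynomially harder than the original problem. For infinitely many dimensions $d$, we construct non-log-concave targets whose smoothness and log-Sobolev constants are bounded independently of $d$ along the entire geometric annealing path. Langevin sampling and annealing therefore have polynomial cost. Yet there is a window of noise levels in which any algorithm using at most $d^{\log d}$ density values, gradients and exact samples fails in three ways, with high probability over the target and the noise. Its score estimates have error of order at least $\sqrt d$. Its nonnegative unbiased marginal estimates are too small by a factor $\exp(d^{0.99})$. A reverse diffusion sequential Monte Carlo sampler with at most $\exp(d^{0.99})$ particles, whose grid meets the window, underestimates the normalization constant by the same factor, whatever proposals and twisting functions it uses. The bounds need no computational hardness assumption.

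## 1 Introduction

Two basic tasks for a density known up to a constant are to sample from it and to compute the constant. For classical methods, a standard sufficient condition for success is isoperimetry. If the log-density has bounded Hessian and the target satisfies a log-Sobolev inequality, the Langevin algorithm has polynomial cost [2]. If these conditions hold along a geometric path from a Gaussian, annealing [3, 4] also recovers the constant.

Diffusion Monte Carlo (MC) samplers [5, 6, 7] instead reverse a noising process, estimating its scores from the target density. Wu, Han, Naesseth and Cunningham [1] observed that these score estimators also return unbiased estimates of the noised marginal densities. Their Reverse Diffusion Sequential Monte Carlo (RDSMC) algorithm uses the marginal estimates to reweight and resample particles. It is consistent under regularity conditions, and its estimate of the normalization constant is unbiased.

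These guarantees do not bound the cost. Since diffusion samplers are meant for targets on which classical methods struggle, a first question is whether they remain efficient on the targets that classical methods already handle. For well-conditioned strongly log-concave targets, the denoising posteriors are also strongly log-concave, so scores and marginals can be estimated at polynomial cost. Beyond log-concavity, statistical physics predicts an obstruction [9], and conditional results support the prediction [10]. One could still hope that a log-Sobolev inequality excludes the obstruction, or that sequential Monte Carlo (SMC) corrects for it.

We show that both hopes fail. Our contributions are as follows:

- We construct targets with dimension-free smoothness and log-Sobolev constants along the whole geometric path. Their covariance lies between $I/2$ and $2I$, and their normalization constant is known.
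- We prove that, in a window of noise levels, $d^{\log d}$ queries do not suffice to estimate their scores to error $c\sqrt d$, or to produce useful nonnegative unbiased marginal estimates. Computation is unrestricted, and exact training samples are allowed as queries.
- We prove that the SMC correction fails under the same budget whenever its grid meets this window. With up to $\exp(d^{0.99})$ particles, the total weight is smaller than the normalization constant by a factor $\exp(d^{0.99})$. This covers non-Gaussian proposals, learned twisting functions, delayed resampling and correlated inner estimators.

## 2 Background

**Diffusion models.** Let $\pi=\tilde\pi/Z$ be a density on $\mathbb R^d$, and let $\pi_\sigma=\pi*\mathcal N(0,\sigma^2I)$. We use this variance-exploding parameterization throughout. A variance-preserving process reduces to it after division by its signal coefficient. For $x\sim\pi$ and $y\sim\mathcal N(x,\sigma^2I)$, Tweedie's formula gives the score:
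$$\nabla\log\pi_\sigma(y)=\sigma^{-2}\big(\mathbb E[x\mid y]-y\big).$$

**Well-conditioned targets.** We call $\pi$ *$\kappa$-conditioned* if $\|\nabla^2\log\pi\|_{\rm op}\le\kappa$ everywhere and $\pi$ satisfies the log-Sobolev inequality (LSI) with constant $\kappa$:
$$\operatorname{Ent}_\pi(f^2)\le2\kappa\,\mathbb E_\pi|\nabla f|^2 .$$
With $\gamma$ the standard Gaussian density, the geometric path is $\pi^{(\beta)}\propto\gamma^{1-\beta}\pi^\beta$ for $\beta\in[0,1]$.

**Queries.** A query returns either the value and gradient of $\log\tilde\pi$ at a chosen point, or an independent exact sample from $\pi$. Algorithms may be adaptive and randomized, with unlimited computation and memory. Queries made during training count toward the budget.

**Sequential Monte Carlo.** Fix a grid $0=\sigma_0<\dots<\sigma_T$. Let $p_t(\cdot\mid x)$ be the density of $\mathcal N(x,(\sigma_{t+1}^2-\sigma_t^2)I)$. A *reverse particle sampler* with $N$ particles performs two steps for each $t=T,\dots,0$. It may make queries before either step, and every choice may depend on its entire history.

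1. *Selection.* Draw masses $M_t^i\ge0$ and, for $t<T$, ancestors $a_t^i$. These must satisfy $\sum_iM_T^i\le1$ and, for $t<T$ and every $j$,
$$\mathbb E\Big[\sum_iM_t^i\mathbf 1\{a_t^i=j\}\ \Big|\ \text{history}\Big]\le W_{t+1}^j.$$
2. *Propagation.* Choose densities $q_t^i$, draw $x_t^i\sim q_t^i$ conditionally independently, and set
$$W_t^i=M_t^i\,\frac{p_t(x_{t+1}^{a_t^i}\mid x_t^i)}{q_t^i(x_t^i)},\qquad p_T\equiv1.$$

The output is the total weight $\hat Z=\sum_iW_0^i\,\tilde\pi(x_0^i)$.

RDSMC is such a sampler. Write $\psi_t^i>0$ for its marginal estimates, with $\psi_0^i=\tilde\pi(x_0^i)$ and $\psi_{T+1}=1$. Its incremental weights and running estimates are
$$\mathsf w_t^i=\frac{\psi_t^i\;p_t(x_{t+1}^{a_t^i}\mid x_t^i)}{\psi_{t+1}^{a_t^i}\;q_t^i(x_t^i)},\qquad \hat Z_t=\prod_{t'=t}^T\frac1N\sum_i\mathsf w_{t'}^i. \tag{1}$$
Take $M_t^i=\hat Z_{t+1}/(N\psi_{t+1}^{a_t^i})$. Then $W_t^i=\hat Z_{t+1}\mathsf w_t^i/(N\psi_t^i)$ and $\hat Z=\hat Z_0$. Any unbiased resampling scheme satisfies the selection condition. Nothing here depends on how the numbers $\psi_t^i$ are computed for $t\ge1$.

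## 3 Construction and main result

We seek a target that is easy to explore but whose denoising posterior hides a search problem. In §3.1 we build a public block whose noisy observation leaves a list of candidates for the clean signal. In §3.2 we combine several blocks and add hidden tags that identify the right candidate. In §3.3 we state the result and explain the proof.

**Notation.** The block length $n$ is a large even integer. We identify $\mathbb R^2$ with $\mathbb C$ and write $\omega$ for a right angle. The orthogonal projection onto a subspace $V$ is $P_V$. The constants $\eta$ and $R$ and the integer $m=\Theta(\log n)$ are fixed in Appendix A.1.

### 3.1 Public blocks

Let $b(v)=\tfrac12v^3e^{-|v|^2/2}$ for $v\in\mathbb C$, so that $|b|\le1$. For $0\le\lambda\le1/4$, define the planar density
$$\nu_{\lambda,\theta}(v)\propto\exp\big(-|v|^2/2+\lambda\operatorname{Re}(b(v)e^{-i\theta})\big).$$
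Changing $\theta$ rotates this density, so its normalization does not depend on $\theta$.

We use a standard fact about expander codes [18]. There are absolute constants $\Delta\ge1$ and $0<\delta\le1/10$ such that, for every large even $n$, some $H\in\{0,1\}^{(n/2)\times n}$ has at most $\Delta$ ones in each row and column and satisfies
$$\operatorname{wt}(He\bmod2)\ge\operatorname{wt}(e)\qquad\text{for all }e\in\{0,1\}^n\text{ with }\operatorname{wt}(e)\le\delta^2n. \tag{2}$$
Here $\operatorname{wt}$ is Hamming weight, and (2) follows from unique-neighbor expansion of a random biregular graph.

A *block* $(u,v)$ is generated in two steps.

1. Draw $s$ uniformly from $\{\pm1\}^n$ and $z\sim\mathcal N(0,I_n)$, and set $u=s+\eta z$.
2. For each row $k$ of $H$, draw $R$ independent points from $\nu_{1/4,\theta_k}$, where $\theta=\omega Hu$. Together these points form $v$.

Thus $u$ is close to a sign vector, and $v$ carries noisy parity checks of those signs.

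### 3.2 Hidden tags

Take $m$ independent blocks, and write $u=(u^1,\dots,u^m)$ and $v=(v^1,\dots,v^m)$. Define unit vectors
$$r(u^\ell)=\frac{(u^\ell,\sqrt n)}{\sqrt{|u^\ell|^2+n}}\in\mathbb R^{n+1},\qquad\chi(u)=r(u^1)\otimes\dots\otimes r(u^m).$$
The unknown parameter is $g=(g_1,\dots,g_n)$, where the $g_j$ are independent standard Gaussian tensors in $(\mathbb R^{n+1})^{\otimes m}$. Set $\varphi_j(u)=\langle g_j,\chi(u)\rangle$. Given the blocks, draw independent *tags*
$$w_j\sim\nu_{\lambda,\varphi_j(u)},\qquad \lambda=m^{-3},\quad j=1,\dots,n.$$
The target $\pi^g$ is the density of $(u,v,w)$, in dimension $d=(1+R)nm+2n$.

*Observation 1.* The normalization does not depend on $g$, so we may give the algorithm $\tilde\pi=\pi^g$, with $Z=1$. Along the geometric path, the coordinates of $u$ stay independent. Given $u$, the planar variables stay independent, with their amplitudes multiplied by $\beta$.

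*Observation 2.* A *tensor query* chooses a tensor $h$ and receives $(\langle g_j,h\rangle)_{j\le n}$. A value-and-gradient query can be answered by $1+nm$ tensor queries, at $\chi(u)$ and its partial derivatives. An exact sample needs only one. It therefore suffices to prove lower bounds for tensor queries.

### 3.3 Lower bounds

**Theorem 1 (Informal).** *For infinitely many $d$, there is a random target on $\mathbb R^d$ whose geometric path is $O(1)$-conditioned, and an interval of noise levels of length at least $d^{-0.01}$, with the following property. At each level in the interval, an algorithm with at most $d^{\log d}$ queries has, with high probability at a noised sample, score error $\Omega(\sqrt d)$. Its nonnegative unbiased marginal estimates are too small by a factor $\exp(d^{0.99})$. A reverse particle sampler with this budget and at most $\exp(d^{0.99})$ particles, whose grid meets the interval, has $\hat Z\le\exp(-d^{0.99})Z$ with high probability.*

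The formal statement and proof are in Appendix B. The argument has four parts.

First, by (2), two posterior draws of a block are either very close or far apart. We tune the noise so that the cluster around the true signal has posterior mass $e^{-\Theta(K)}$, where $K$ is slightly smaller than $n$.

Second, the tags are strong enough to identify the true clusters, up to a small error, among the $e^{O(mK)}$ candidates. Within a cluster, each block reduces the correlation of $\chi$ by a factor close to one. Over $m=\Theta(\log n)$ blocks, the loss is only a small power of $n$.

Third, queries reveal $g$ only on a subspace $V$. We show that a subspace of dimension $\exp(2\log^2n)$ is almost orthogonal to $\chi(u)$. The algorithm therefore cannot read the tags, although the true score depends on them.

Fourth, a reverse particle sampler can attach appreciable weight only to points whose tags correlate with the unexplored part of $g$. It is very unlikely to propose any such point.

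## 4 Related works

**Guarantees for diffusion samplers.** Wu et al. [1] prove consistency and unbiasedness, and Phillips et al. [8] study a related SMC method with learned intermediate targets. Guo, Tao and Chen [17] analyze normalization constant estimation by annealing and by reverse diffusion. He, Lei, Shao and Zhang [16] obtain polynomial sampling complexity when all noised scores have a bounded Lipschitz constant. Theorem 1 shows that good conditioning of the target itself does not make noised scores cheap to compute.

**Computational obstructions.** Ghio, Dandi, Krzakala and Zdeborová [9] predicted that a first-order phase transition along the denoising path can obstruct diffusion samplers in regimes where Langevin dynamics works. Our blocks realize this mechanism. Closest to our work, Montanari and Vu [10] study an easily sampled distribution whose denoiser is intractable under a conjectured information-computation gap. Related hardness results rest on cryptographic assumptions [11, 12]. Those results concern running time. Ours concerns queries and is unconditional. It also holds with dimension-free conditioning and covers marginal estimates and SMC weights.

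**Query and sample lower bounds.** He and Zhang [15] give smooth targets that are hard for every sampler, so their bound does not separate diffusion from Langevin methods. Xun and Price [14] bound the number of calls to a *given* score oracle, using a critical noise window of a random codebook. Baliga [13] shows that learning a score at fixed noise to constant error takes $d^{\Theta(\log d)}$ *samples*, even for strongly log-concave laws. That lower bound also uses random high-degree tensors. With gradient queries, scores of those laws can be estimated at polynomial cost. Our bound allows such queries and holds at error $c\sqrt d$.

**Proof ingredients.** The block analysis uses an overlap gap [19] and is related to sharp thresholds for codes of large distance [20]. Contracting one tensor factor at a time is familiar from smoothed analysis [21]. The marked-particle change of measure is the conditional SMC construction of Andrieu, Doucet and Holenstein [22].

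## 5 Discussion

Bounded smoothness and log-Sobolev constants make Langevin sampling efficient. They do not make diffusion scores, unbiased marginal estimates or reverse diffusion SMC weights efficient. In particular, correlating the inner estimators, a direction proposed in [1], cannot give $\hat Z$ a polynomial guarantee on this class for fine grids and weights of the form (1).

**Limitations and future work.** The constants are large, and the result is asymptotic. The particle bound concerns the weights. It does not say that the output points are far from $\pi$, and no such statement holds in this generality, since a sampler may use $\pi$ as its last proposal. For a similar reason the grid must meet the window. Samplers that put a different target on their auxiliary variables, such as one carrying a clean sample, lie outside our definition. Finally, $g$ has only $d^{O(\log d)}$ entries, so our argument cannot give an exponential bound. We prove no matching upper bound for the whole class.

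## A Construction details

### A.1 Parameters and elementary facts

Fix $\zeta\in(0,1)$; Theorem 1 is the case $\zeta=0.01$. Set
$$\alpha=\frac\zeta3,\qquad\vartheta=\frac\delta{40},\qquad C_0=\frac4{\vartheta^2}\Big(1+4\log\frac4{\vartheta^2}\Big).$$
Choose $0<\varepsilon\le\delta/200$ with $5\varepsilon^2(C_0+1)\le\alpha/4$, and put $\eta=\varepsilon/(8\Delta)$. Let $R=\lceil64/(c_0\varepsilon)^2\rceil$, with $c_0$ from Lemma 1. The quantities that grow with $n$ are
$$m=\lceil C_0\log n\rceil,\qquad K=n^{1-\alpha},\qquad J=\lfloor\exp(2\log^2n)\rfloor.$$

Throughout, $n$ is large and $c,C$ denote positive constants depending only on $\zeta$. A quantity is *negligible* if it is at most $C\exp(-cn^{1-2\alpha})$. Square roots and polynomial multiples of negligible quantities are negligible. Since $d=\Theta(n\log n)$, negligible quantities are eventually below $\exp(-d^{1-\zeta})$. Also $(1+nm)d^{\log d}\le J$.

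Write $\nu^\sigma_{\lambda,\theta}=\nu_{\lambda,\theta}*\mathcal N(0,\sigma^2I_2)$.

**Lemma 1.** *Let $0<\lambda\le1/4$ and $\sigma\le10$. For every $y$, the function $\theta\mapsto\log\nu^\sigma_{\lambda,\theta}(y)$ is $\lambda$-Lipschitz. Moreover,*
$$\int b\,d\nu^\sigma_{\lambda,\theta}=B(\lambda,\sigma)e^{i\theta},\qquad B(\lambda,\sigma)\ge c_0\lambda,$$
*where $c_0>0$ is absolute.*

*Proof.* We have $\nu_{\lambda,\theta}\le e^{\lambda|\theta-\theta'|}\nu_{\lambda,\theta'}$, and convolution preserves this inequality. Completing the square gives
$$b_\sigma(v):=\mathbb E\,b(v+\sigma\xi)=\frac{v^3e^{-|v|^2/(2+2\sigma^2)}}{2(1+\sigma^2)^4},\qquad\xi\sim\mathcal N(0,I_2).$$
Rotation gives the factor $e^{i\theta}$, and conjugation shows that $B$ is real. Symmetrizing under $v\mapsto-v$,
$$B=\frac{\mathbb E_\gamma[\operatorname{Re}b_\sigma\,\sinh(\lambda\operatorname{Re}b)]}{\mathbb E_\gamma e^{\lambda\operatorname{Re}b}}\ge\lambda e^{-1/4}\,\mathbb E_\gamma[\operatorname{Re}b_\sigma\operatorname{Re}b],$$
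because $\operatorname{Re}b_\sigma$ and $\operatorname{Re}b$ have the same sign. The last expectation is positive and continuous on $\sigma\in[0,10]$. ∎

Direct differentiation gives $\|Dr\|\le n^{-1/2}$ and $\|D^2r\|\le2/n$. For $u,u'\in\mathbb R^n$ of norm at most $2\sqrt n$, we also have
$$|r(u)-r(u')|\ge\sin\angle\big(r(u),r(u')\big)\ge\frac{|u-u'|}{5\sqrt n}. \tag{3}$$
Indeed, $(u/\sqrt n,1)$ and $(u'/\sqrt n,1)$ have norms at most $\sqrt5$ and span a parallelogram of area at least $|u-u'|/\sqrt n$.

### A.2 Conditioning

Let $\Gamma$ be the set of $g$ such that
$$\big|(\langle g_j,r_1\otimes\dots\otimes r_m\rangle)_{j\le n}\big|\le m\sqrt n\qquad\text{for all unit }r_1,\dots,r_m.$$

**Lemma 2.** *We have $\mathbb P(g\notin\Gamma)\le e^{-n}$. There is $\kappa=\kappa(\zeta)$ such that, for $g\in\Gamma$, every density on the geometric path of $\pi^g$ is centered and $\kappa$-conditioned. The covariance of $\pi^g$ is diagonal, with entries in $[1/2,2]$.*

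*Proof.* View $g$ as an $(m+1)$-linear form. Its norm is at most twice its maximum over a product of $\frac1{2(m+1)}$-nets of the unit spheres. Each net has at most $(4m+5)^{n+1}$ points. Hence
$$\mathbb P(g\notin\Gamma)\le2(4m+5)^{(n+1)(m+1)}e^{-m^2n/8}\le e^{-n}.$$

Up to a constant, the log-density of one block is
$$-\frac{|u|^2}{2\eta^2}-\frac{|v|^2}2+\sum_k\log\cosh\frac{u_k}{\eta^2}+\frac14\sum_{k,j}\operatorname{Re}\big(b(v_{k,j})e^{-i\omega(Hu)_k}\big). \tag{4}$$
Its Hessian is bounded, since $\|H\|_{\rm op}\le\Delta$ and $b$ has bounded derivatives. For $g\in\Gamma$ and $|h|\le1$, the bounds on $Dr$ and $D^2r$ give
$$|D\varphi[h]|\le m^{3/2},\qquad\|D^2\varphi[h,h]\|_1\le\sqrt n\cdot m\sqrt n\cdot\frac{m+2}n\le3m^2.$$
So the tag term $\lambda\sum_j\operatorname{Re}(b(w_j)e^{-i\varphi_j(u)})$ has Hessian norm at most $C\lambda(1+m^3+3m^2)\le C$. This proves the Hessian bound for every $\beta$.

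For the LSI we use three standard facts [23]. A potential with Hessian at least $aI$ gives LSI constant $1/a$. A perturbation of oscillation $o$ multiplies the constant by at most $e^o$. A product has the largest constant of its factors.

By Observation 1, each coordinate of $u$ has potential
$$(1-\beta+\beta\eta^{-2})\frac{t^2}2-\beta\log\cosh(t/\eta^2).$$
Replacing $\log\cosh(t/\eta^2)$ by $\eta^{-2}\sqrt{t^2+4\eta^{-4}}$ is a bounded change that makes this potential $\frac12$-strongly convex. Thus the law of $u$ has bounded LSI constant $C_1$. Given $u$, the planar variables are independent bounded perturbations of Gaussians, so their law has bounded LSI constant $C_2$. The two-scale criterion [24, Theorem 2] implies that, when the mixed Hessian has norm at most $L$, the joint law has LSI constant at most $2(C_1+C_2+L^2C_1C_2^2)$.

Finally, each planar law is invariant under rotation by a third of a turn, so it is centered with scalar covariance. Its density is within a factor $e^{1/2}$ of $\gamma$. The coordinates of $u$ are symmetric, with variance $1+\eta^2$ at $\beta=1$. The moment claims follow. ∎

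### A.3 Classical methods have polynomial cost

For a $\kappa$-conditioned density, the Langevin algorithm reaches total variation error $\epsilon$ in $\operatorname{poly}(\kappa,d,1/\epsilon)$ gradient queries from a start with KL divergence $O(d)$ [2]. The Gaussian $\gamma$ is such a start for every $\pi^{(\beta)}$ above.

For the normalization constant, let $U=\log(\tilde\pi/\gamma)$. Then $\log Z=\int_0^1\mathbb E_{\pi^{(\beta)}}U\,d\beta$. Since $\nabla U(0)=0$, Lemma 2 and the Poincaré inequality give
$$\frac d{d\beta}\mathbb E_{\pi^{(\beta)}}U=\operatorname{Var}_{\pi^{(\beta)}}U\le\kappa\,\mathbb E_{\pi^{(\beta)}}|\nabla U|^2\le Cd.$$
Take independent $X_k\sim\pi^{(k/M)}$ for $0\le k<M$. The annealing log-weight $M^{-1}\sum_kU(X_k)$ has bias and variance $O(d/M)$. Choose $M=O(d/\epsilon^2)$ and generate each $X_k$ to total variation error $1/(100M)$. This estimates $Z$ to relative error $\epsilon$, with probability at least $0.9$, in $\operatorname{poly}(d,1/\epsilon)$ queries.

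## B Formal statement and proof of the lower bounds

**Theorem 2.** *For every $\zeta\in(0,1)$ there are $\kappa,c>0$ such that the following holds for infinitely many $d$. There is a family $\mathcal F_d$ of smooth positive densities on $\mathbb R^d$, a probability law on $\mathcal F_d$, and an interval $\mathcal I\subset[c,10]$ of length at least $d^{-\zeta}$. Every member has $Z=1$, mean zero, covariance between $I/2$ and $2I$, and a $\kappa$-conditioned geometric path.*

*Fix $\sigma\in\mathcal I$, draw $\pi$ from this law, and draw $y\sim\pi_\sigma$. Each conclusion below holds with probability at least $1-\exp(-d^{1-\zeta})$.*

*(a) If an algorithm receives $y$, makes at most $d^{\log d}$ queries and returns a vector $\hat{\mathsf s}(y)$, then*
$$|\hat{\mathsf s}(y)-\nabla\log\pi_\sigma(y)|\ge c\sqrt d.$$

*(b) If such an algorithm returns $\hat\pi(y)\ge0$, with expectation at most $\pi_\sigma(y)$ for every fixed $y$ and every $\pi\in\mathcal F_d$, then*
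$$\hat\pi(y)\le\exp(-d^{1-\zeta})\,\pi_\sigma(y).$$

*(c) If a reverse particle sampler has $N\le\exp(d^{1-\zeta})$, has $\sigma_t=\sigma$ for some $t$, and makes at most $d^{\log d}$ queries before drawing its particles at that level, then*
$$\hat Z\le\exp(-d^{1-\zeta})\,Z.$$

Three consequences are immediate.

- By averaging, each algorithm fails with the stated probability on some fixed member of $\mathcal F_d$.
- Part (a) makes the expected integrated error $\int_{\mathcal I}\mathbb E|\hat{\mathsf s}-\nabla\log\pi_\sigma|^2\,d\sigma$ at least a constant times $d^{1-\zeta}$.
- Part (c) applies to every grid covering $[c,10]$ with mesh at most $d^{-\zeta}$. For a coarser grid fixed in advance, rescaling the family moves $\mathcal I$ onto any chosen positive level. Rescaling preserves the product of the smoothness and LSI constants.

We take $\mathcal F_d=\{\pi^g:g\in\Gamma\}$, with $g$ Gaussian conditioned on $\Gamma$. Conditioning at most doubles probabilities, so we work with the unconditioned Gaussian below. An algorithm specified only on $\mathcal F_d$ halts with output zero if it receives answers inconsistent with $\mathcal F_d$. By Observation 2, we may assume that it makes at most $J$ tensor queries.

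### B.1 The posterior of one block

In this subsection $X=(u,v)$ is one block, and $y=X+\sigma\xi$ with $\xi$ standard Gaussian.

**Lemma 3.** *There is an interval $\mathcal I\subset[\varepsilon/2,10]$ of length at least $cK/n$ with the following property. For each $\sigma\in\mathcal I$, there are nonempty lists $\mathcal L(y)$ of at most $e^{7K}$ vectors of norm at most $2\sqrt n$. There is also an event $\mathcal A$, determined by $(u,y)$ and with negligible complement, such that:*

1. *On $\mathcal A$, we have $|u|\le2\sqrt n$, and the nearest list point $u_*$ satisfies $|u-u_*|\le3\varepsilon\sqrt n$.*
2. *If all pairwise distances in $S\subset\mathbb R^n$ are less than $\delta\sqrt n$, then $\mathbb P(\mathcal A,\ u\in S\mid y)\le e^{-K}$.*
3. *If $E\subset\mathbb R^{n+1}$ is a subspace of dimension $\lceil\sqrt n\rceil$, then $\mathbb P(\mathcal A,\ \operatorname{dist}(r(u),E)\le2\vartheta\mid y)\le e^{-K/2}$.*

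*Proof.* Let $(s',u')$ be a conditionally independent copy of $(s,u)$ given $y$. Then $(s',u',y)$ has the same law as $(s,u,y)$. Define
$$p_{\rm near}=\mathbb P(|u'-u|\le3\varepsilon\sqrt n\mid u,y),\qquad p_{\rm wide}=\mathbb P(|u'-u|<\delta\sqrt n\mid u,y).$$

*Step 1: an overlap gap.* For each row $k$, average $b$ over its $R$ noisy planar points and divide by $B(1/4,\sigma)$. Call the result $\Theta_k$. Given $u$, these variables are independent and bounded. By Lemma 1, they have means $e^{i\theta_k}$ and variances at most $16/(Rc_0^2)\le\varepsilon^2/4$.

Hoeffding's inequality gives $|\Theta-e^{i\theta}|\le\varepsilon\sqrt n/2$ except with probability $e^{-cn}$, where exponentials are entrywise. With a similar probability $|z|\le2\sqrt n$, and then $|\theta-\omega Hs|\le4\Delta\eta\sqrt n=\varepsilon\sqrt n/2$.

Thus $|\Theta-e^{i\omega Hs}|\le\varepsilon\sqrt n$. Since $\Theta$ is a function of $y$, the same holds for $s'$ with the same probability. If $e$ indicates the coordinates where $s$ and $s'$ differ, then
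$$4\operatorname{wt}(He\bmod2)=|e^{i\omega Hs}-e^{i\omega Hs'}|^2\le4\varepsilon^2n.$$
By (2), either $\operatorname{wt}(e)\le\varepsilon^2n$ or $\operatorname{wt}(e)>\delta^2n$. Accordingly, either $|u-u'|\le3\varepsilon\sqrt n$ or $|u-u'|\ge\delta\sqrt n$. Markov's inequality now gives
$$p_{\rm wide}\le p_{\rm near}+e^{-cn}\qquad\text{except with probability }e^{-cn}. \tag{5}$$

*Step 2: concentration of the cluster mass.* Define
$$F(u,y)=-\log\mathbb E\Big[\exp\big(-\sqrt n\,(|u'-u|-3\varepsilon\sqrt n)_+\big)\ \Big|\ u,y\Big]\ge0.$$
Then
$$p_{\rm near}\le e^{-F}\le p_{\rm wide}+e^{-\delta n/2}. \tag{6}$$
The function $F$ is $\sqrt n$-Lipschitz in $u$.

Consider the posterior of the block given $y$, and its tilt by the exponential in the definition of $F$. By (4), both have densities proportional to
$$\exp\big(-\tfrac12\langle X'-\bar X,D(X'-\bar X)\rangle+U(X')\big).$$
They share the diagonal matrix $D\succeq I$ and the center $\bar X$, with $|\bar X|\le|y|$. In both cases $U$ is $C\sqrt n$-Lipschitz. Integration by parts gives
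$$\mathbb E|X'-\bar X|^2\le(1+R)n+C\sqrt n\,(\mathbb E|X'-\bar X|^2)^{1/2},$$
so $\mathbb E|X'-\bar X|^2\le Cn$ under both laws.

Up to sign, $\nabla_yF$ is the difference of their means divided by $\sigma^2$. Likewise, $\partial_\sigma F$ is the difference of their expectations of $|y-X'|^2/\sigma^3$. For $\sigma\in[\varepsilon/2,10]$, it follows that
$$|\nabla_yF|\le C\sqrt n,\qquad|\partial_\sigma F|\le C(n+|y|^2).$$
Hence $f(\sigma)=\mathbb EF(u,X+\sigma\xi)$ is $Cn$-Lipschitz. A block is a marginal of $\pi^g$, so by Lemma 2 the law of $(X,\xi)$ has bounded LSI constant. Herbst's concentration inequality [23] gives
$$\mathbb P(|F-f(\sigma)|\ge t)\le2e^{-ct^2/n}. \tag{7}$$

*Step 3: locating the window.* At $\sigma=\varepsilon/2$, both $u$ and $u'$ are within $\varepsilon\sqrt n$ of the first $n$ coordinates of $y$, except with probability $e^{-cn}$. So $F\le\log2$ with probability at least $1/2$, and (7) gives $f(\varepsilon/2)\le C\sqrt n$.

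At $\sigma=10$, let $\xi_u$ be the noise added to $u$. Consider the pair
$$\big(H(\mathbf 1-s)/2\bmod2,\quad s+10\xi_u\big).$$
Its first entry determines $\omega Hs$ modulo a full turn. Therefore $y$, and then $s'$, can be generated from this pair and independent randomness.

Compare the joint law of $s$ and this pair with a reference law. Under the reference law the three entries are independent, the first two are uniform, and the last is $\mathcal N(0,100I)$. The likelihood ratio is at most $2^{n/2}\exp(\langle s,\xi_u\rangle/10+n/200)$. This is at most $2^{n/2}e^{n/10}$ except with probability $e^{-cn}$. Under the reference law, $s'$ is within Hamming distance $n/100$ of $s$ with probability at most $2^{-0.9n}$. Under the true law, this probability is therefore at most
$$e^{-cn}+2^{-0.4n}e^{n/10},$$
which is exponentially small.

If $|u-u'|<\delta\sqrt n$, and $u,u'$ are within $2\eta\sqrt n$ of $s,s'$, the Hamming distance is below $\delta^2n\le n/100$. Thus $\mathbb Ep_{\rm wide}\le e^{-cn}$, and (6) gives $f(10)\ge cn$.

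Since $\sqrt n\ll K\ll n$ and $f$ is $Cn$-Lipschitz, there is an interval $\mathcal I$ of length at least $cK/n$ on which $3K\le f\le4K$.

*Step 4: the conclusions.* For $\sigma\in\mathcal I$, equations (5)–(7) show that, outside a negligible event,
$$p_{\rm near}\ge\tfrac12e^{-5K},\qquad p_{\rm wide}\le e^{-K}.$$
Form $\mathcal L(y)$ from $\lceil e^{6K}\rceil$ independent posterior draws. Discard those of norm above $2\sqrt n$ and add the origin. Since $|u|\le(1+2\eta)\sqrt n$ outside a negligible event, the list misses the $3\varepsilon\sqrt n$-ball around $u$ with negligible probability. By averaging, fix the random seed of these draws so that this remains true.

Let $\mathcal A$ be the event that the inequalities in item 1 hold and $p_{\rm wide}\le e^{-K}$. For item 2, suppose some $u\in S$ satisfies $\mathcal A$, as otherwise there is nothing to prove. Then $S$ lies in the open $\delta\sqrt n$-ball around that point, which has posterior mass at most $e^{-K}$.

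For item 3, cover the unit ball of $E$ by $(3/\vartheta)^{\lceil\sqrt n\rceil}$ balls of radius $\vartheta$. Each relevant $r(u)$ is within $3\vartheta$ of a center. By (3), the points $u$ assigned to one center have pairwise distances at most $30\vartheta\sqrt n<\delta\sqrt n$. Item 2 and a union bound finish the proof. ∎

The length $cK/n=cn^{-\zeta/3}$ exceeds $d^{-\zeta}$ for large $n$. From now on, fix $\sigma\in\mathcal I$.

### B.2 Product vectors avoid small subspaces

**Lemma 4.** *Let $r_1,\dots,r_m$ be random unit vectors in $\mathbb R^{n+1}$ and $\mathcal A_1,\dots,\mathcal A_m$ events, with the pairs $(r_\ell,\mathbf 1_{\mathcal A_\ell})$ independent. Suppose that $\mathbb P(\mathcal A_\ell,\ \operatorname{dist}(r_\ell,E)\le\vartheta)\le\epsilon_0$ for every $\ell$ and every subspace $E$ of dimension $k=\lceil\sqrt n\rceil$. Then every fixed tensor subspace $V$ of dimension at most $J$ satisfies*
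$$\mathbb P\Big(\bigcap_\ell\mathcal A_\ell,\ \ |P_V(r_1\otimes\dots\otimes r_m)|>\frac1n\Big)\le m\epsilon_0.$$

*Proof.* Define $p$ by $k^{-1/p}=\vartheta^2/4$, so that $p\ge2$ for large $n$. Let $\|\cdot\|_p$ be the Schatten norm.

For a linear map $A$ on $\mathbb R^{n+1}\otimes\mathbb H$, write $A_r=A(r\otimes\cdot)$. Let $\Sigma$ be the partial trace of $(A^\top A)^{p/2}$ over $\mathbb H$. Then $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=\|A\|_p^p$. For unit $r$, take an orthonormal eigenbasis $(h_i)$ of $A_r^\top A_r$. Jensen's inequality gives
$$\|A_r\|_p^p=\sum_i\langle r\otimes h_i,A^\top A(r\otimes h_i)\rangle^{p/2}\le\langle r,\Sigma r\rangle.$$

Let $E$ be spanned by the top $k$ eigenvectors of $\Sigma$. By homogeneity, $\|A_r\|_p\le|r|\,\|A\|_p$ for all $r$, and $\|A_r\|_p\le k^{-1/p}|r|\,\|A\|_p$ for $r\perp E$. If $r$ is a unit vector with $\operatorname{dist}(r,E)>\vartheta$, the triangle inequality gives
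$$\|A_r\|_p\le\big(\sqrt{1-\vartheta^2}+k^{-1/p}\big)\|A\|_p\le(1-\vartheta^2/4)\|A\|_p.$$

Start with $A=P_V$ and contract $r_1,\dots,r_m$ in order. The subspace used at step $\ell$ depends only on $r_1,\dots,r_{\ell-1}$. So the probability that $\mathcal A_\ell$ holds and step $\ell$ fails to contract is at most $\epsilon_0$. If all steps contract, the final vector has norm at most
$$J^{1/p}(1-\vartheta^2/4)^m\le n^{4\log(4/\vartheta^2)}\,n^{-C_0\vartheta^2/4}=\frac1n.\qquad∎$$

### B.3 Adaptive queries cannot read the tags

We return to the full target. Write $y=(y^1,\dots,y^m,\bar w)$, where $y^\ell$ is the noisy block $\ell$ and $\bar w$ lists the noisy tags. Put $\mathcal L(y)=\prod_\ell\mathcal L(y^\ell)$, which has at most $e^{7mK}$ elements, and $u_*=(u_*^1,\dots,u_*^m)$.

Consider an algorithm with input $y$ and at most $J$ tensor queries. By Gram–Schmidt, we may assume that its queries $h_1,\dots,h_J$ are orthogonal and are each a unit vector or zero. Let $V_t$ be the span of the first $t$ queries, and let $V=V_J$. Let $\mathscr F_t$ be generated by $u$, $y$, the algorithm's random seed and the first $t$ answers.

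We compare two laws. Under $\mathbb P_1$, the input is a noised sample of $\pi^g$. Under $\mathbb P_0$, the noisy tags are instead drawn independently of everything else from $\bar\nu=\mathbb E_{\theta\sim\mathcal N(0,1)}\nu^\sigma_{\lambda,\theta}$. The likelihood ratio is
$$\Lambda=\prod_jL(\bar w_j,\varphi_j(u)),\qquad L(\bar w,\theta)=\nu^\sigma_{\lambda,\theta}(\bar w)/\bar\nu(\bar w).$$
Under $\mathbb P_0$, the tensor $g$ is independent of $\mathscr F_0$. By induction on $t$, given $\mathscr F_t$, the projections $P_{V_t^\perp}g_j$ are independent standard Gaussians on $V_t^\perp$.

**Lemma 5.** *Under $\mathbb P_0$, both $|P_V\chi(u)|$ and $|P_V\chi(u_*)|$ are at most $1/n$ outside a negligible event. Every event in $\mathscr F_J$ that is negligible under $\mathbb P_0$ is negligible under $\mathbb P_1$.*

*Proof.* Under $\mathbb P_0$, condition on $y$, $g$ and the seed. This fixes $V$, while the $u^\ell$ are independent with their block posteriors. On $\mathcal A_\ell$ we have $|r(u_*^\ell)-r(u^\ell)|\le3\varepsilon\le\vartheta$. By item 3 of Lemma 3, both $(r(u^\ell))_\ell$ and $(r(u_*^\ell))_\ell$ satisfy the hypothesis of Lemma 4 with $\epsilon_0=e^{-K/2}$. This proves the first claim.

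Let $t_*$ be the largest $t\le J$ with $|P_{V_t}\chi(u)|\le1/n$. It is a stopping time, because $h_{t+1}$ is $\mathscr F_t$-measurable. Set
$$\varsigma=|P_{V_{t_*}}\chi(u)|\le1/n,\qquad a_j=\langle g_j,P_{V_{t_*}}\chi(u)\rangle.$$
With $\xi,\xi'$ independent standard normal variables,
$$\Lambda_*:=\mathbb E_0[\Lambda\mid\mathscr F_{t_*}]=\prod_j\mathbb E_\xi L\big(\bar w_j,a_j+\sqrt{1-\varsigma^2}\,\xi\big).$$
By Lemma 1, $\log L$ is $1$-Lipschitz in its second argument. Hence
$$1=\mathbb E\,L\big(\bar w_j,\sqrt{1-\varsigma^2}\,\xi+\varsigma\xi'\big)\ge e^{-\varsigma}\,\mathbb E\,L\big(\bar w_j,\sqrt{1-\varsigma^2}\,\xi\big),$$
and so $\Lambda_*\le\exp(1+\sum_j|a_j|)$.

Under $\mathbb P_0$, each $a_j$ is a stopped martingale with conditionally Gaussian increments. Its total conditional variance is at most $n^{-2}$. Therefore $\mathbb E_0e^{\pm2na_j}\le e^2$. By convexity,
$$\mathbb E_0\Lambda_*^2\le\frac{e^2}n\sum_j\mathbb E_0e^{2n|a_j|}\le2e^4.$$
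For $\mathcal E\in\mathscr F_J$, the event $\mathcal E\cup\{t_*<J\}$ belongs to $\mathscr F_{t_*}$. Cauchy–Schwarz gives
$$\mathbb P_1(\mathcal E)\le\sqrt{2e^4\big(\mathbb P_0(\mathcal E)+\mathbb P_0(t_*<J)\big)}.$$
The last probability is negligible by the first claim. ∎

### B.4 The tags determine the signal

For a candidate $\tilde u\in\mathcal L(y)$, define
$$S(\tilde u)=\sum_j\operatorname{Im}b(\bar w_j)\,\langle g_j,\chi(\tilde u)\rangle.$$
Let $S^\perp(\tilde u)$ be the same sum with $P_{V^\perp}\chi(\tilde u)$ in place of $\chi(\tilde u)$. Put
$$\mu=ne^{-1/2}B(\lambda,\sigma),\qquad\rho=e^{-5\varepsilon^2m}\ge n^{-\alpha/4},\qquad\tau=\mu\rho/4.$$
By Lemma 1,
$$\tau^2/n\ge c\,n^{1-\alpha/2}m^{-6}\gg mK. \tag{8}$$
The following event says that the tags of $y$ correlate with the unexplored part of $g$:
$$\mathcal G(y,V)=\Big\{\max_{\tilde u\in\mathcal L(y)}S^\perp(\tilde u)\ge\tau\Big\}.$$

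**Lemma 6.**

1. *Under $\mathbb P_1$, outside a negligible event, $|\mathbb E_1[u\mid y,g]-u|\le33\varepsilon\sqrt{nm}$.*
2. *For every algorithm with input $y$ and at most $J$ tensor queries, $\mathbb P_1(\mathcal G(y,V)^c)$ is negligible.*
3. *Suppose an algorithm starts with no information about $g$, and $y$ is fixed or is a function of its history. Then $\mathbb P(\mathcal G(y,V)\mid\text{history})\le e^{-K}$.*

*Proof.* Under $\mathbb P_1$, condition on $u$ and the noisy blocks, which fixes the list. The summands of $S(\tilde u)$ are then independent. Each is bounded in absolute value by $|\varphi_j(\tilde u)|$, and $\varphi_j(\tilde u)$ is standard normal. By Lemma 1 and Gaussian integration by parts, each has mean
$$B(\lambda,\sigma)\,\mathbb E[\varphi_j(\tilde u)\sin\varphi_j(u)]=B(\lambda,\sigma)\,e^{-1/2}\langle\chi(u),\chi(\tilde u)\rangle.$$
A sub-Gaussian tail bound, a union bound and (8) show that, outside a negligible event,
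$$|S(\tilde u)-\mu\langle\chi(u),\chi(\tilde u)\rangle|\le\tau\qquad\text{for all }\tilde u\in\mathcal L(y). \tag{9}$$
On $\bigcap_\ell\mathcal A_\ell$ we have $\langle\chi(u),\chi(u_*)\rangle\ge(1-\frac92\varepsilon^2)^m\ge\rho$. Together with (9), this gives $S(u_*)\ge3\tau$.

For item 1, let $u^\circ$ maximize $S$ over the list. It is a function of $(y,g)$. On the same events, (9) gives $\langle\chi(u),\chi(u^\circ)\rangle\ge\rho/2$. Applying (3) and $|\cos t|\le e^{-\sin^2t/2}$ in each block,
$$\frac\rho2\le\exp\Big(-\frac{|u-u^\circ|^2}{50n}\Big).$$
Thus $|u-u^\circ|\le16\varepsilon\sqrt{nm}$ outside a negligible event $\mathcal B$. Since $\mathbb E_1|u-u^\circ|^2\le Cnm$, Cauchy–Schwarz shows that $\mathbb E_1[|u-u^\circ|\mathbf 1_{\mathcal B}]$ is negligible. By Markov's inequality, $|\mathbb E_1[u\mid y,g]-u^\circ|\le17\varepsilon\sqrt{nm}$ outside a negligible event. Item 1 follows.

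For item 2, the difference $S(u_*)-S^\perp(u_*)$ is $\mathscr F_J$-measurable. Under $\mathbb P_0$, it is the final value of a martingale with conditionally Gaussian increments. Its total conditional variance is at most $n|P_V\chi(u_*)|^2$. The exponential martingale inequality gives
$$\mathbb P_0\big(|S(u_*)-S^\perp(u_*)|\ge1,\ |P_V\chi(u_*)|\le1/n\big)\le2e^{-n/2}.$$
By both parts of Lemma 5, the difference is below $1$ outside a $\mathbb P_1$-negligible event. Then $S^\perp(u_*)\ge3\tau-1\ge\tau$.

For item 3, given the history, each $S^\perp(\tilde u)$ is a centered Gaussian with variance at most $n$. By (8), the conditional probability is at most $e^{7mK}e^{-\tau^2/(2n)}\le e^{-K}$. ∎

### B.5 Proof of Theorem 2

Lemmas 2 and 3 give the stated properties of $\mathcal F_d$ and $\mathcal I$.

**Scores.** Let $\hat u$ consist of the $u$-coordinates of $y+\sigma^2\hat{\mathsf s}(y)$. Under $\mathbb P_0$, condition on $y$, $g$ and the seed, which fixes $\hat u$. Item 2 of Lemma 3 shows that, outside a negligible event, $|\hat u^\ell-u^\ell|\ge\delta\sqrt n/2$ for every $\ell$. Hence $|\hat u-u|\ge\delta\sqrt{nm}/2$. By Lemma 5, the same holds under $\mathbb P_1$.

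Tweedie's formula and item 1 of Lemma 6 now give, outside a negligible event,
$$|\hat{\mathsf s}(y)-\nabla\log\pi^g_\sigma(y)|\ge\frac{(\delta/2-33\varepsilon)\sqrt{nm}}{\sigma^2}\ge\frac\delta{400}\sqrt{nm}\ge c\sqrt d.$$
This proves (a).

**Marginals.** For a fixed input $y$ and Gaussian $g$, let $\mathcal D$ be the event that $\mathbb P(g\in\Gamma\mid\text{history})\ge1/2$. By Markov's inequality, $\mathbb P_0(\mathcal D^c)\le2e^{-n}$. So $\mathbb P_1(\mathcal D^c)$ is negligible by Lemma 5.

Write $\mathcal G=\mathcal G(y,V)$. On $\mathcal D$, item 3 of Lemma 6 gives
$$\mathbb P(\mathcal G\mid\text{history})\le2e^{-K}\,\mathbb P(g\in\Gamma\mid\text{history}).$$
The output is a function of the history. With $y$ held fixed inside the integrals,
$$\mathbb E_1\Big[\frac{\hat\pi(y)}{\pi^g_\sigma(y)}\mathbf 1_{\mathcal G\cap\mathcal D}\Big]=\int\mathbb E[\hat\pi(y)\mathbf 1_{\mathcal G\cap\mathcal D}]\,dy\le2e^{-K}\int\mathbb E[\hat\pi(y)\mathbf 1_{g\in\Gamma}]\,dy\le2e^{-K}.$$
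The last step uses the assumed bound on the expectation of $\hat\pi$. By Markov's inequality,
$$\mathbb P_1\big(\hat\pi(y)>e^{-K/2}\pi_\sigma^g(y)\big)\le2e^{-K/2}+\mathbb P_1(\mathcal G^c)+\mathbb P_1(\mathcal D^c).$$
This is negligible by item 2 of Lemma 6, which proves (b).

**Particle weights.** Let $\mathscr H$ be the history just after the particles at level $\sigma_t=\sigma$ are drawn. Let $V$ be the subspace explored by then. We have $\int\pi_{\sigma_k}(x)p_k(x'\mid x)\,dx=\pi_{\sigma_{k+1}}(x')$. Applying the propagation and selection rules for $k=0,\dots,t-1$ therefore gives
$$\mathbb E[\hat Z\mid\mathscr H,g]\le\sum_iW_t^i\,\pi^g_\sigma(x_t^i). \tag{10}$$

We next turn the sampler into an algorithm with input $y$. Set $y_t=y$, and draw $y_{k+1}\sim p_k(\cdot\mid y_k)$ for $k=t,\dots,T-1$. Then run the sampler from level $T$ to level $t$ with one marked particle, as follows.

- Suppose $j$ is marked at level $k+1$. Draw the selection and the new mark $i$ from the original selection law multiplied by $M_k^i\mathbf 1\{a_k^i=j\}/W_{k+1}^j$. At level $T$, use the multiplier $M_T^i$. The selection condition makes this a sub-probability law. Abort with the remaining probability.
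- Place the marked particle at $y_k$, aborting if $q_k^i(y_k)=0$. Draw the other particles as usual.

This algorithm accesses $g$ only through the sampler's queries, of which it makes at most $J$.

Fix $g$ and a line of marked indices $i_T,\dots,i_t$, and integrate the input $y$ against Lebesgue measure. The resulting measure on non-aborted histories is supported on those in which the marked indices form an ancestral line. There its density with respect to the sampler's original law is
$$\prod_{k=t}^T\frac{M_k^{i_k}}{W_{k+1}^{i_{k+1}}}\cdot\frac{p_k(x_{k+1}^{i_{k+1}}\mid x_k^{i_k})}{q_k^{i_k}(x_k^{i_k})}=\prod_{k=t}^T\frac{W_k^{i_k}}{W_{k+1}^{i_{k+1}}}=W_t^{i_t},$$
with $W_{T+1}=1$. Lines through a particle of weight zero contribute nothing to either side. Summing over lines, every nonnegative measurable $\Phi$ satisfies
$$\mathbb E\sum_iW_t^i\,\Phi(x_t^i,V)=\int\mathbb E^{y}\big[\Phi(y,V)\,\mathbf 1\{\text{no abort}\}\big]\,dy,$$
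where $\mathbb E^y$ refers to the marked algorithm with input $y$.

Take $\Phi(y,V)=\pi^g_\sigma(y)\mathbf 1_{\mathcal G(y,V)^c}$ and average over $g$. The right side is at most $\mathbb P_1(\mathcal G(y,V)^c)$ for the marked algorithm. By item 2 of Lemma 6, there is a negligible $\epsilon_n>0$ such that
$$\mathbb E\sum_iW_t^i\,\pi^g_\sigma(x_t^i)\,\mathbf 1_{\mathcal G(x_t^i,V)^c}\le\epsilon_n. \tag{11}$$

In the original sampler, let $\mathcal E$ be the event that $\mathcal G(x_t^i,V)$ holds for some $i$. It is determined by $(\mathscr H,g)$, and item 3 of Lemma 6 gives $\mathbb P(\mathcal E)\le Ne^{-K}$. By (10) and (11), $\mathbb E[\hat Z\mathbf 1_{\mathcal E^c}]\le\epsilon_n$. Hence
$$\mathbb P\big(\hat Z>\sqrt{\epsilon_n}\big)\le Ne^{-K}+\sqrt{\epsilon_n}.$$
Since $\log N\le d^{1-\zeta}\ll K$, the right side is negligible. As $Z=1$, this proves (c). ∎
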